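\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Local minima of tangent-plane convex networks:\\ Zador's rate in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
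\maketitle

\begin{abstract}
A maximum of $n$ well chosen tangent planes approximates a smooth convex function on a convex body of $\R^d$ with an $L^1$ error of order $n^{-2/d}$. The loss is not convex, so this says nothing about the local minima at which training may stop. We bound the error at \emph{every} local minimum, for a $C^3$ target with positive definite Hessian and a positive Lipschitz input density. In every dimension $d\ge2$ it is $O(n^{-1/d})$. If the domain has a $C^3$ boundary, it is $O(n^{-2/d})$, hence within a constant factor of the global minimum, for all $d$ above an absolute constant, and also for $d=2$. For a quadratic target these are bounds on all locally optimal quantizers. The main step shows that a stable Voronoi tessellation in high dimension is on average isotropic, with an error that tends to zero in the Frobenius norm.
\end{abstract}

\section*{Introduction}
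A convex function is the upper envelope of its tangent planes. Lemaire, Pag\`es and Yeo \cite{LPY} turn this fact into a network architecture and use it to price options. To bound its error, they place the points of tangency on an optimal quantizer of the input distribution. For a smooth target this gives the rate $n^{-2/d}$ of Zador's theorem \cite{GL}. They also report that training can stall, and they relate this to the small number of hyperplanes that are \emph{activated}, meaning that they realize the maximum somewhere.

This raises a question. Is a shortage of activated hyperplanes the only way for a local minimum to be bad? A local minimum might instead spend almost all its hyperplanes on a tiny part of the domain. For the target $|x|^2/2$, the question is whether every locally optimal quantizer has the same rate as the optimal one.

Earlier work gives partial information. For \emph{global} minimizers, the sharp asymptotics are known for norms \cite{GL} and for Bregman divergences \cite{BP}, and the cells are known to be well shaped \cite{Gru,CL}. These proofs compare with distant configurations, which local minimality does not allow. On the line, a log-concave density has a single locally optimal quantizer \cite{Kie}. In dimensions two and three there are analyses near lattices \cite{CGI,AI}. Lloyd's algorithm does not degenerate \cite{EJR}, and it converges to a critical point for analytic densities \cite{PCP}, but the error of the limit is not estimated there. The closest work is that of M\'erigot, Santambrogio and Sarrazin \cite{MSS}. For quantization with equal weights, they obtain an error $O(n^{-1/d})$ after one Lloyd step, provided that the initial points are $cn^{-1/d}$ apart. They also point out that no bound is guaranteed at the limit of the usual algorithm. For $d\ge2$, we know of no published bound that holds at all local minima and tends to zero with $n$.

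We prove such a bound in every dimension, and we obtain the optimal rate in all but finitely many dimensions (Theorem \ref{main}). No separation of the points is assumed. The proof has three parts.
\begin{enumerate}
\item A monotonicity formula shows that the size $h$ of the cells varies slowly. At larger scales the network therefore behaves like an elastic body in equilibrium, with a pressure of order $h^2$.
\item Identities between the faces of successive dimensions show that, in high dimension, a stable tessellation can carry almost no shear stress.
\item An elliptic estimate then controls the power $-d/2$ of the pressure. The integral of this power counts the hyperplanes.
\end{enumerate}

Section \ref{s1} states the results. Section \ref{s2} studies the cells and Section \ref{s3} proves isotropy. Section \ref{s4} derives the error bounds, and Section \ref{s5} applies them to basket options. The elliptic estimate is proved in the appendix.

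\medskip\noindent
\textbf{\textsl{Notations}.}
$\bullet$ $|\cdot|$ is the Euclidean norm of vectors and the Frobenius norm of matrices. We write $A:B=\tr(A^\top B)$, and $\preceq$ is the order on symmetric matrices. $\cB(x,r)$ is a ball, and $\cB_r=\cB(0,r)$.

\noindent$\bullet$ For a unit vector $b$, we write $\xi_b=\langle\xi,b\rangle$ and $M_{bb}=\langle Mb,b\rangle$.

\noindent$\bullet$ Constants $c,C>0$ may depend on $d$, the target, the domain and the density, but never on $n$ or on the network. Further dependence is shown by a subscript. $A\asymp B$ means $cB\le A\le CB$. Integrals over faces are taken with respect to the Hausdorff measure of their dimension.

\section{Locally optimal convex networks}\label{s1}
We assume throughout that:
\begin{itemize}
\item $\Omega\subset\R^d$, with $d\ge2$, is compact and convex with non-empty interior;
\item $f$ is $C^3$ near $\Omega$, and $G:=\nabla^2f$ is positive definite on $\Omega$;
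\item $\mu=\rho\,dx$, where $\rho$ is Lipschitz and positive on $\Omega$.
\end{itemize}

\subsection{Tangent planes and training}
Let $\varphi_y$ be the tangent plane of $f$ at $y$. The Bregman divergence is $D(x,y)=f(x)-\varphi_y(x)\asymp|x-y|^2$. For $\mathbf x=(x_1,\dots,x_n)\in\Omega^n$, set
\[
g=\max_i\varphi_{x_i},\qquad u=f-g=\min_iD(\cdot,x_i),\qquad \cE(\mathbf x)=\int_\Omega u\,d\mu .
\]
If $f=|x|^2/2$, then $2\cE$ is the squared quadratic quantization error.

\begin{definition}
A configuration $\mathbf x$ is \emph{stable} if its points are distinct and $\cE(\mathbf y)\ge\cE(\mathbf x)-o(|\mathbf y-\mathbf x|^2)$ as $\mathbf y\to\mathbf x$ in $\Omega^n$.
\end{definition}

Every local minimizer is stable, because moving a repeated point to a new position strictly lowers $\cE$.

The max-affine networks of \cite{LPY} output the largest coordinate of a composition $a_L\circ\dots\circ a_1$ of affine maps. The layers $a_1,\dots,a_{L-1}$ are called \emph{scrambling} layers. We call a coordinate activated if it is maximal on an open subset of $\Omega$.

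\begin{Proposition}\label{net}
Suppose that the weights of such a network locally minimize its $L^1(\mu)$ distance to $f$ among the networks that lie below $f$ on $\Omega$. If $L>1$, suppose that the linear part of $a_{L-1}\circ\dots\circ a_1$ has rank $d$. Let $k$ be the number of distinct activated hyperplanes. Then these hyperplanes are tangent to $f$, and their points of tangency locally minimize $\cE$ on $\Omega^k$.
\end{Proposition}

\begin{proof}
Any small perturbation of the hyperplanes is produced by a small perturbation of $a_L$. Keep one copy of each activated hyperplane and discard the others. This leaves the current loss unchanged and does not lower the loss of any perturbation, so the smaller network is also a local minimizer.

Let $\ell_i$ be one of its hyperplanes, and let $x_i$ be the $\mu$-barycenter of the set where $\ell_i$ is maximal. Replacing $\ell_i$ by $(1-t)\ell_i+t\varphi_{x_i}$ is admissible, and it lowers the loss unless $\ell_i(x_i)=f(x_i)$. Since $x_i$ is interior, $\ell_i=\varphi_{x_i}$. All nearby tangent planes are admissible, and the claim follows.
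\end{proof}

\subsection{Error bounds}
\begin{theorem}[Error at every local minimum]\label{main}
There is an absolute constant $d_0$ such that the following holds for every $n$ and every stable $\mathbf x\in\Omega^n$.
\begin{enumerate}
\item[(a)] In every dimension $d\ge2$, one has $\cE(\mathbf x)\le Cn^{-1/d}$.
\item[(b)] Let $d\ge d_0$ or $d=2$. Assume that $\partial\Omega$ is $C^3$, or that $\Omega$ is a box and $f=|x|^2/2$. Then
\[
\cE(\mathbf x)\le Cn^{-2/d}\le C'\min_{\Omega^n}\cE .
\]
\item[(c)] Let $d\ge d_0$ or $d=2$, with no further assumption on $\Omega$. Then a compact subset $K$ of the interior of $\Omega$ contains at most $C_K\,\cE(\mathbf x)^{-d/2}$ of the points $x_i$.
\end{enumerate}
\end{theorem}

The last inequality in (b) holds because $n$ balls of radius $cn^{-1/d}$ cover at most half of $\Omega$. By Proposition \ref{net}, the theorem applies to locally optimal networks, with $n$ replaced by the number of distinct activated hyperplanes.

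\begin{remark}[Scope]
Stationarity alone is not enough. For $f=|x|^2/2$ and the uniform law on a square, the centers of $n$ equal parallel strips form a critical point whose error does not tend to zero; see \cite{MSS}.

For $3\le d<d_0$ we prove only (a). We do not compute $d_0$, and the value given by the proof is very large. The results concern the $L^1$ loss of networks lying below the target. They do not cover the unconstrained quadratic loss or the LogSumExp activation.
\end{remark}

\section{Geometry of the cells}\label{s2}
Fix a stable configuration. Let $C_i=\{x\in\Omega:g(x)=\varphi_{x_i}(x)\}$, a convex set with non-empty interior. Let $\delta_i$ be its diameter, and put $h=\delta_i$ on $C_i$, with ties broken arbitrarily. Write $G_i=G(x_i)$. When $F_{ij}=C_i\cap C_j$ has dimension $d-1$, we call it a facet and set $J_{ij}=|\nabla f(x_i)-\nabla f(x_j)|$. Finally, let
\[
\sigma(z,r)=\int_{\Omega\cap\cB(z,r)}h^2\,dx .
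\]

\subsection{Optimality conditions}
\begin{lemma}\label{opt}
Each $x_i$ is the $\mu$-barycenter of $C_i$. Moreover, for all vectors $a_1,\dots,a_n$,
\begin{equation}\label{stab}
\sum_{i<j}\int_{F_{ij}}\frac{\big(\langle a_i,x-x_i\rangle-\langle a_j,x-x_j\rangle\big)^2}{J_{ij}}\,\rho\ \le\ \sum_i\mu(C_i)\langle G_i^{-1}a_i,a_i\rangle .
\end{equation}
\end{lemma}

\begin{proof}
We have $\cE(\mathbf y)\le\sum_i\int_{C_i}D(x,y_i)\,d\mu$, with equality at $\mathbf x$. There, the gradient of the right side in $y_i$ is $G_i\int_{C_i}(x_i-x)\,d\mu$. If $x_i$ were not the barycenter, moving it towards the barycenter would lower $\cE$ at first order. In particular $x_i$ is interior.

Put $\phi_i=\langle a_i,x-x_i\rangle$. The tangent plane with slope $\nabla f(x_i)+ta_i$ is
\[
\varphi_i^t=\varphi_{x_i}+t\phi_i-\tfrac12t^2\langle G_i^{-1}a_i,a_i\rangle+o(t^2).
\]
The loss therefore changes by
\[
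\frac{t^2}2\sum_i\mu(C_i)\langle G_i^{-1}a_i,a_i\rangle-\sum_i\int_{C_i}\big(\max_j\varphi_j^t-\varphi_i^t\big)\,d\mu+o(t^2).
\]
The last integrand is non-negative. On a normal line through a relative interior point of $F_{ij}$, its graph is to leading order a triangle with height $|t(\phi_i-\phi_j)|$ and base $|t(\phi_i-\phi_j)|/J_{ij}$. Integrating over compact subsets of the open facets, and then exhausting the facets, gives \eqref{stab}.
\end{proof}

\begin{lemma}[Cells are round]\label{fat}
One has $\cB(x_i,c\delta_i)\subset C_i$. Consequently $\int_{C_i}u\asymp\delta_i^{d+2}$, $\cE\asymp\int h^2$ and $n\asymp\int h^{-d}$. Cells that touch have comparable diameters, and each cell touches a bounded number of others.
\end{lemma}

\begin{proof}
Let $\nu$ be the outer normal of $C_i$, and set $H=\langle x-x_i,\nu\rangle$ and $\Sigma=\bigcup_jF_{ij}$. On $F_{ij}$ we have $H=D(x_i,x_j)/J_{ij}\asymp J_{ij}$. Using \eqref{stab} with only $a_i\ne0$, and summing over a basis, gives $\int_\Sigma|x-x_i|^2/H\le C|C_i|$. The divergence theorem gives $\int_{\partial C_i}H|x-x_i|^2\le C\delta_i^2|C_i|$. By the Cauchy--Schwarz inequality,
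\[
\int_\Sigma|x-x_i|^2\le C\delta_i|C_i| .
\]
Fix an interior point $x_*$ of $\Omega$, so that $\langle x-x_*,\nu\rangle\ge c$ on $\partial\Omega$. The divergence theorem for $|x-x_i|^2(x-x_*)$ extends the last bound from $\Sigma$ to all of $\partial C_i$.

Let $w$ be the width of $C_i$ in some direction. Since $|x-x_i|^2$ is convex on each chord in that direction,
\[
c\delta_i^2|C_i|\le\int_{C_i}|x-x_i|^2\le\frac w2\int_{\partial C_i}|x-x_i|^2\le Cw\delta_i|C_i| .
\]
For the first inequality, shrink $C_i$ by a factor $4$ towards its farthest point from $x_i$. Thus $w\ge c\delta_i$. The same shrinking argument shows that the barycenter is at distance at least $cw$ from both supporting hyperplanes. This gives the ball. The other claims follow, using $u\asymp\delta_i^2$ on $\partial C_i$.
\end{proof}

Define the \emph{stress} $T=\rho\,\big(uI+\nabla u\otimes(x-x_i)\big)$ on $C_i$.

\begin{lemma}[Equilibrium]\label{stress}
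For every $C^2$ vector field $V$,
\[
\Big|\int_\Omega T:DV-\int_{\partial\Omega}\rho u\langle V,\nu\rangle\Big|\le C\sum_i\delta_i^{d+2}\sup_{C_i}\big(|V|+\delta_i|D^2V|\big).
\]
If $f$ is quadratic and $\rho$ is constant, the term $|V|$ can be omitted.
\end{lemma}

\begin{proof}
On $C_i$ we have $\nabla u=G_i(x-x_i)+O(\delta_i^2)$, so $\int_{C_i}\langle\nabla u,V(x_i)\rangle\,d\mu=O(\delta_i^{d+2}|V(x_i)|)$. Substitute
\[
V(x_i)=V(x)-DV(x)(x-x_i)+O\big(\delta_i^2\sup\nolimits_{C_i}|D^2V|\big).
\]
Then sum over $i$ and integrate $\rho\langle\nabla u,V\rangle$ by parts, using that $u$ is Lipschitz.
\end{proof}

\subsection{A monotonicity formula}
Lemma \ref{fat} still allows the cells to shrink geometrically towards a point. We now exclude this.

\begin{Proposition}[Slow variation]\label{slow}
There is $\alpha\in(0,1)$, independent of the configuration, such that
\[
h(y)\le Ch(x)^\alpha\big(h(x)+|x-y|\big)^{1-\alpha}\qquad\text{for all }x,y\in\Omega .
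\]
\end{Proposition}

\begin{proof}
\emph{Step 1: setting.} Put the origin at an arbitrary point of the configuration, say $x_1$. Write $\delta=\delta_1$, and subtract $\varphi_{x_1}$ from $f$ and $g$. Then $g\ge0$ and $u\le f\asymp|x|^2$. By Lemma \ref{fat}, $|x|\asymp|x_i|$ on $C_i$ for $i\ne1$. Define
\[
B=\langle x,\nabla f\rangle-f=D(0,x),\qquad\beta=\langle x,\nabla g\rangle-g,\qquad\gamma=B-u .
\]
Then $\beta=B(x_i)=:\beta_i$ on $C_i$. Since $|\nabla^2(B-f)|\le C|x|$,
\begin{equation}\label{gb}
\gamma-\beta=\langle x,\nabla u\rangle-2u=\langle G_ix_i,x-x_i\rangle+O(|x|u)\quad\text{on }C_i .
\end{equation}

Let $\eta>0$ be small. Until it is fixed in Step 3, constants do not depend on it. For $|x|\ge2\delta$ we have $g(x)\ge\int_{1/2}^1\beta(tx)t^{-2}dt\ge c|x|^2$. Also $\gamma=g+O(|x|^3)$. Hence
\begin{equation}\label{comp}
\gamma\asymp\beta\asymp B\asymp|x|^2\qquad\text{for }2\delta\le|x|\le\eta .
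\end{equation}
We may assume $\delta\le c\eta$ with $c$ small, since otherwise the claim is trivial for $x\in C_1$. Put
\[
2m=d+2-\eta,\qquad R=c_1\eta^2,\qquad\psi(s)=\big(\max(s,\delta^2)^{-m}-R^{-m}\big)_+ .
\]
For $c_1$ small, all cells with $\beta_i<R$ lie in $\cB_{\eta/2}$, and $\gamma>R$ for $\eta/2\le|x|\le\eta$. The integrals in $x$ below are over $\Omega\cap\cB_\eta$.

\emph{Step 2: the formula.} Let $\Psi(x)=\int_\gamma^B\psi(s)\,ds\ge0$ and $e=\langle x,\nabla B\rangle-2B=O(|x|^3)$. By \eqref{gb},
\[
\langle x,\nabla\Psi\rangle=\int_\gamma^B\big(2\psi+(2s+e)\psi'\big)\,ds+(\gamma-\beta)\psi(\gamma).
\]
Integrate this against $\mu$ and integrate the left side by parts. The boundary term is non-negative, because $\langle x,\nu\rangle\ge0$ on $\partial\Omega$. On the other hand, \eqref{gb} and the barycenter condition give $\int(\gamma-\beta)\psi(\beta)\,d\mu\le C\eta\int u\psi(\beta)\,d\mu$. Together these yield
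\begin{equation}\label{mono}
\int(\gamma-\beta)\big(\psi(\beta)-\psi(\gamma)\big)\,d\mu\le C\eta\int u\,\psi(\beta)\,d\mu+\int\!\!\int_\gamma^BZ\,ds\,d\mu,
\end{equation}
where $Z=(d+2+C\eta)\psi(s)+(2s+e)\psi'(s)$. The integrand on the left is non-negative.

\emph{Step 3: absorption.} Fix a large constant $A$. The cells with $|x_i|<A\delta$ contribute $O(\delta^{d+2-2m})=O(\delta^\eta)$ to the right side. On the other cells, \eqref{comp} holds and $\gamma,\beta>\delta^2$. There $Z=0$ for $s>R$, while
\[
Z\le C\eta s^{-m}-R^{-m}\qquad\text{for }s<R .
\]
For small $\eta$, the inequality $Z>0$ thus forces $\beta\le R/2$. It follows that $Z\le C\eta\psi(\beta)$. So such a cell contributes at most $C\eta\,\psi(\beta_i)\delta_i^{d+2}$ to the right side of \eqref{mono}.

The function $s^m\psi(s)$ is non-increasing for $s\ge\delta^2$. Hence the left integrand is at least $c\psi(\beta)(\gamma-\beta)^2/\beta$ on these cells. By \eqref{gb} and Lemma \ref{fat}, its integral over $C_i$ is at least $c\,\psi(\beta_i)\delta_i^{d+2}$. Fixing $\eta$ small, we obtain
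\[
\sum_i\psi(\beta_i)\,\delta_i^{d+2}\le C\delta^\eta .
\]
So $\delta_i\le C\delta^\alpha|x_i|^{1-\alpha}$ whenever $0<\beta_i\le R/2$, with $\alpha=\eta/(d+2)$. This proves the claim for $|x-y|\le c$. Iterating it a bounded number of times along a segment gives the general case, with a smaller $\alpha$.
\end{proof}

We record three consequences.
\begin{itemize}
\item Since $\min h\le Cn^{-1/d}$, we have $\max h\to0$ as $n\to\infty$, uniformly over stable configurations.
\item For every $A$, the values of $h$ on $\cB(x,Ah(x))$ are comparable up to a factor $C_A$.
\item For every large $Q$ there is a smooth function $\ell$ with
\begin{equation}\label{ell}
Qh\le\ell\le C_Qh,\qquad|\nabla\ell|+\ell\,|\nabla^2\ell|\le C/Q .
\end{equation}
Indeed, $\ell_0(x)=\sup_y\big(Qh(y)-|x-y|/Q\big)$ is $Q^{-1}$-Lipschitz and lies between $Qh$ and $C_Qh$. It remains to regularize $2\ell_0$ by a Whitney partition of unity at scale $\ell_0$.
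\end{itemize}

\section{Isotropy of stable tessellations}\label{s3}
For parameters $m_*$ and $\kappa_d$, consider the closed convex cone
\[
\cM=\Big\{M\succeq0:\quad M\succeq m_*(\tr M)I,\quad\big|d\,M-(\tr M)I\big|\le\kappa_d\tr M\Big\}.
\]
It is invariant under orthogonal conjugation.

\begin{theorem}[Isotropy]\label{iso}
There are $m_*>\frac1{2(d+1)}$, independent of the configuration, and $\kappa_d$, depending only on $d$, with
\[
\kappa_2<1,\qquad\kappa_d=O\big(d^{-1/12}\sqrt{\log d}\,\big)\quad\text{as }d\to\infty,
\]
and with the following property. For every $\eps>0$ there is $Q$ such that, for every $Q'\ge Q$, all stable configurations with $n\ge n_0(\eps,Q')$ satisfy
\[
\dist\Big(G(z)^{-1/2}\Big(\int_\Omega\chi\,\nabla u\otimes\nabla u\,dx\Big)G(z)^{-1/2},\ \cM\Big)\le\eps\,\sigma(z,2r).
\]
Here $z\in\Omega$, $Qh(z)\le r\le Q'h(z)$, and $\chi$ is any $r^{-1}$-Lipschitz function with values in $[0,1]$ that vanishes outside $\cB(z,r)$.
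\end{theorem}

Note that $|I|=\sqrt d$. The theorem is therefore much stronger than the convergence to $1$ of each eigenvalue of $d\,M/\tr M$. This strength is what Section \ref{s4} needs. The proof occupies the rest of the section.

\subsection{Passing to the limit}
Suppose that the conclusion fails for some $\eps$. Then there are $Q_j\to\infty$ and $Q_j'$ for which counterexamples exist with arbitrarily large $n$.

Fix $j$, apply the map $x\mapsto G(z)^{1/2}(x-z)/r$, and let $n\to\infty$. By Proposition \ref{slow}, the cells that meet a given bounded set have diameters bounded above and below. Along a subsequence, the points, cells and facets converge locally. The limit is a Euclidean Voronoi tessellation of a closed convex set. It satisfies Lemmas \ref{opt}--\ref{stress} with $f=|x|^2/2$ and $\rho=1$, for compactly supported variations, with constants independent of $j$.

Now let $j\to\infty$. On bounded sets the cells shrink to points. Let $\sigma_j$ be the integral of $h^2$ over the image of $\cB(z,2r)$. Along a subsequence, these images converge to an ellipsoid, the domains converge to a convex set $\Omega_\infty$ with non-empty interior, and the weights $\chi$ converge uniformly. Inside the ellipsoid, $\sigma_j^{-1}\nabla u\otimes\nabla u\,dx$ converges weakly to a matrix measure $\mathsf M$. We reach a contradiction if we show that $\int\chi\,d\mathsf M\in\cM$.

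The measure $\mathsf M$ does not charge $\partial\Omega_\infty$. To see this, let $\zeta\ge0$ be a smooth cutoff and let $x_*$ be an interior point. Lemma \ref{stress} with $V=\zeta\,(x-x_*)$ bounds the normalized boundary integrals of $\zeta u$. Hence the divergence of $\mathsf T=\frac12(\tr\mathsf M)I+\mathsf M$ is a locally finite measure. Let $\phi_t$ be a mollification of $\dist(\cdot,\Omega_\infty)$ at scale $t$. It is convex and $1$-Lipschitz, and $\Delta\phi_t\ge c/t$ on $\partial\Omega_\infty$. Testing $\dv\mathsf T$ with $\zeta\nabla\phi_t$ gives $\int_{\partial\Omega_\infty}\zeta\,d\tr\mathsf M\le C_\zeta t$, and we let $t\to0$.

By approximation, we may thus assume that $\chi=\zeta^2$, where $\zeta$ is smooth and compactly supported in the interior of $\Omega_\infty$. Put $M=\int\chi\,d\mathsf M$. If $M=0$ there is nothing to prove, so we normalize $\tr M=1$.

\subsection{Identities between faces}
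Let $F$ be a face of codimension $k$ of the tessellation. Its dual face $F^*$ is the convex hull of the points whose cells contain $F$. It has dimension $k$ and is orthogonal to $F$. Let $\Pi$ be the orthogonal projection onto the direction of $F^*$. For $(x,p)\in F\times F^*$, put
\[
\xi=x-p,\qquad q=\Pi\xi,\qquad y=\xi-q,\qquad U=2u(x),\qquad W=U-|\xi|^2 .
\]
The quantities $q,W$ depend only on $p$, and $y,U$ depend only on $x$. Their tangential gradients are $\nabla_pW=2q$ and $\nabla_xU=2y$. The function $W$ is concave and vanishes at the vertices of $F^*$, so $0\le W\le U$. For integrands of size $O(h^2)$, define
\[
\E_k[\,\cdot\,]=\binom dk^{-1}\lim_j\ \sigma_j^{-1}\sum_{\operatorname{codim}F=k}\ \int_F\int_{F^*}\chi(x)\,(\,\cdot\,)\,dp\,dx .
\]
These sums are bounded by Lemma \ref{fat}, and we take all limits along a common subsequence. In particular $\E_0[\xi\otimes\xi]=M$. The products $F\times F^*$ are, up to scaling, the mixed cells of \cite{Ede}. Our comparison of successive dimensions is in the spirit of the simplex bound of Rogers \cite{Rog}.

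Let $F$ be a facet of a face $F'$, and let $\nu$ be the outer normal of $F'$ along $F$. Then $F'^*$ is a facet of $F^*$ with \emph{inner} normal $\nu$, and $\Pi_F=\Pi_{F'}+\nu\otimes\nu$. Let $\Phi$ be a vector field of size $O(h^3)$ such that, on $F\times F'^*$, the flux $\langle\Phi,\nu\rangle$ is the same whether it is computed with $\Pi_F$ or with $\Pi_{F'}$. Apply the divergence theorem in $p$ on $F^*$ and in $x$ on $F'$. The boundary terms match, and the term containing $\nabla\chi$ disappears in the limit. With $d_k=d-k+1$, we obtain
\[
\frac1k\,\E_k[-\dv_p\Phi]=\frac1{d_k}\,\E_{k-1}[\dv_x\Phi],\qquad1\le k\le d .
\]
Fix a unit vector $b$ and put $\pi=|\Pi b|^2$. We take $\Phi$ successively equal to
\[
W\xi_b\,b,\qquad U\xi_b\,b,\qquad\xi_b^2\,\xi,\qquad W(\pi\xi-q_b\,b),\qquad\tfrac13\xi_b^3\,b .
\]
The fourth field is allowed, because passing from $\Pi_{F'}$ to $\Pi_F$ adds $\nu_b^2$ to $\pi$ and $\nu_b\langle\xi,\nu\rangle$ to $q_b$. This gives
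\begin{align}
\tfrac1k\E_k[W\pi-2q_b\xi_b]&=\tfrac1{d_k}\E_{k-1}[W(1-\pi)],\label{i1}\\
\tfrac1k\E_k[U\pi]&=\tfrac1{d_k}\E_{k-1}[U(1-\pi)+2y_b\xi_b],\label{i2}\\
\E_k[\xi_b^2]+\tfrac2k\E_k[q_b\xi_b]&=\E_{k-1}[\xi_b^2]+\tfrac2{d_k}\E_{k-1}[y_b\xi_b],\label{i3}\\
\tfrac1k\E_k\big[\big((k-1)W-2|q|^2\big)\pi+2q_b^2\big]&=\E_{k-1}[W\pi],\label{i4}\\
\tfrac1k\E_k[\xi_b^2\pi]&=\tfrac1{d_k}\E_{k-1}[\xi_b^2(1-\pi)].\label{i5}
\end{align}

Triangulate each $F^*$ without adding vertices, and let $v(p)$ be the mean of $q$ over the simplex containing $p$. The uniform law on a simplex with vertices $p_0,\dots,p_k$ and centroid $\bar p$ has total variance $\sum_i|p_i-\bar p|^2/((k+1)(k+2))$. The mean of $W$ is $k+1$ times this variance. So, on each simplex,
\begin{equation}\label{simplex}
\text{mean of }|q|^2=\frac{\text{mean of }W}{k+1}+|v|^2 .
\end{equation}

\subsection{Consequences of stability}
Let $F_{ij}$ be a facet, with $x_j-x_i=J\nu$ and $|\nu|=1$. For a unit vector $a$, put $s_i=\langle a,x-x_i\rangle$. Then $s_i-s_j=J\nu_a$ and $s_is_j=y_a^2-J^2\nu_a^2/4$. Apply \eqref{stab} with $a_i=\eta_ia$, where $\eta_i=\eta(x_i)$ and $\eta$ is smooth and supported in the interior. We have
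\[
(\eta_is_i-\eta_js_j)^2=(\eta_i^2s_i-\eta_j^2s_j)(s_i-s_j)+s_is_j(\eta_i-\eta_j)^2 .
\]
By the divergence theorem on each cell, the first term contributes exactly $\sum_i\eta_i^2|C_i|$. This is the right side of \eqref{stab}. Hence $\sum_{i<j}J_{ij}^{-1}(\eta_i-\eta_j)^2\int_{F_{ij}}s_is_j\le0$. Add these inequalities for $\eta=\zeta\cos(t\langle b,x\rangle)$ and $\eta=\zeta\sin(t\langle b,x\rangle)$, pass to the limit, divide by $t^2$ and let $t\to\infty$. We get
\begin{equation}\label{LH}
\E_1[\nu_b^2\,y_a^2]\le\tfrac14\,\E_1[J^2\nu_a^2\,\nu_b^2]\qquad\text{for all unit vectors }a,b .
\end{equation}

Put $N=\frac d2\E_1[J^2\,\nu\otimes\nu]$. For $k=1$ we have $U=|y|^2+J^2/4$, and the means of $W$ and $q_b^2$ over $F^*$ are $J^2/6$ and $J^2\nu_b^2/12$. So \eqref{i2} and \eqref{i3} become
\begin{equation}\label{k1}
d\,\E_1[|y|^2\nu_b^2]+\tfrac12N_{bb}=1+2M_{bb},\qquad d\,\E_1[y_b^2]+\tfrac12N_{bb}=(d+2)M_{bb}.
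\end{equation}
Sum \eqref{LH} over an orthonormal basis, either in $a$ or in $b$. With \eqref{k1}, this gives
\begin{equation}\label{NM}
I+2M\preceq N\preceq2(I+2M),\qquad(d+2)M\preceq N .
\end{equation}

It follows that $(d+1)M_{bb}\ge\frac12+d\,\E_1[y_b^2]$. The last term is at least $c>0$. Indeed, project a cell along a unit vector $a\perp b$. By Lemma \ref{fat}, one of its facets has area at least $c\delta_i^{d-1}$ and satisfies $|\nu_a|\ge c$. On this facet $y_b$ is affine with slope at least $c$, so $\int Jy_b^2\ge c\delta_i^{d+2}$.

Thus $M\succeq m_*I$ with $m_*>\frac1{2(d+1)}$. If $d=2$, the eigenvalues of $2M$ lie in $[\frac13,\frac53]$, and we can take $\kappa_2^2=8/9$. The choice $\kappa_d=d$ is always valid, so it remains to treat large $d$.

\subsection{High dimension}
In this subsection \emph{all constants are absolute}, $d$ is large, and $\tau=(\log d)/d$.

\medskip\noindent\emph{Step 1: the trace norm.} Write $U_k=\E_kU$, $W_k=\E_kW$, $\Delta_k=\E_k|v|^2$ and $\lambda_k=\frac{k+2}kW_k$. Then $U_0=1$, $W_0=0$ and $\lambda_1=(\tr N)/d\ge1$. Sum \eqref{i1} over a basis and use \eqref{simplex}. For $k\ge2$ this gives
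\begin{equation}\label{lam}
\frac{(k-1)(k+2)}{k(k+1)}W_k=W_{k-1}+\frac2k\Delta_k,\qquad\text{that is,}\qquad\lambda_k=\lambda_{k-1}+c_k\Delta_k,\quad c_k=\frac{2(k+1)}{k(k-1)} .
\end{equation}
So $\lambda_k$ is non-decreasing and $W_k\ge k/(k+2)$. Next, sum \eqref{i2} over a basis. For $k\le d/2$,
\[
0\le U_k-U_{k-1}=\frac2{d_k}\E_{k-1}|y|^2\le\frac4d(U_{k-1}-W_{k-1})\le\frac4d\Big(U_{k-1}-1+\frac2{k+1}\Big).
\]
Gronwall's lemma gives $U_k\le1+C\tau$. Using $W_k\le U_k$ at $k=\lfloor d/2\rfloor$, we deduce
\begin{equation}\label{rog}
1\le\lambda_k\le1+C\tau\quad(1\le k\le d/2),\qquad\sum_{2\le k\le d/2}c_k\Delta_k\le C\tau .
\end{equation}
Let $A_1,\dots,A_d$ be the eigenvalues of $d\,M$, whose sum is $d$. By \eqref{NM}, $\sum_i\max(A_i,1)\le\tr N=d\lambda_1$. Hence
\begin{equation}\label{S1}
\sum_i|A_i-1|\le C\log d .
\end{equation}

\noindent\emph{Step 2: rough bounds in one direction.} Fix $b$ and let $k\le K=\lfloor d^{1/5}\rfloor$. Put
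\[
m_k=d\,\E_k[\xi_b^2],\qquad e_k=d\,\E_k[q_b\xi_b],\qquad w_k=d\,\E_k[W\pi].
\]
We claim that
\[
0\le w_k\le2k,\qquad|e_k|\le k,\qquad0\le m_k\le3(k+1).
\]
For $k=0$, we have $w_0=e_0=0$, and $m_0\le2d/(d-2)$ by \eqref{NM}. Assume the claim at $k-1$. Then \eqref{i2} gives $w_k\le\frac k{d_k}(dU_{k-1}+8k)\le2k$. By \eqref{i1}, $2e_k$ is a difference of two numbers in $[0,2k]$. Finally, \eqref{i3} gives $m_k\le m_{k-1}+3$. This proves the claim.

With these bounds, \eqref{i1} and \eqref{i3} simplify to
\begin{equation}\label{em}
2e_k=w_k-kW_{k-1}+O(k^2/d),\qquad m_{k-1}-m_k=\frac2ke_k+O(k/d).
\end{equation}
Define $z_k=\frac{k+2}k(w_k-kW_k)$. Summing over $k$, we obtain
\begin{equation}\label{m0}
m_0=m_K+W_K+\sum_{k=1}^K\frac{z_k}{k+2}+O(K^2/d).
\end{equation}

\noindent\emph{Step 3: $z_k$ is almost non-decreasing.} Put $\Gamma_k=d\,\E_k[|v|^2\pi+v_by_b]$. We have $\E_k[q_b^2]=\E_k[q_b\xi_b-v_by_b]$. Inserting this, \eqref{simplex} and \eqref{em} into \eqref{i4} gives
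\[
\frac{(k-1)(k+2)}{k+1}\,w_k=kw_{k-1}+kW_{k-1}+2\Gamma_k+O(k^2/d).
\]
Subtract $k^2$ times the first identity of \eqref{lam}. For $2\le k\le K$, we get
\[
z_k=z_{k-1}+c_k(\Gamma_k-k\Delta_k)+O(k/d).
\]
The vector $v$ lies in the range of $\Pi$, so $v_b^2\le|v|^2\pi$. By the Cauchy--Schwarz inequality and \eqref{i5},
\[
\Gamma_k\ge d\,\E_k[v_b\xi_b]\ge-d\,\sqrt{\Delta_k}\,\sqrt{\E_k[\pi\xi_b^2]}\ge-Ck\sqrt{\Delta_k}.
\]
By \eqref{rog}, $\Delta_k\le Ck\tau$. Hence, for all $k\le K$,
\[
z_k\ge z_1-CK^{3/2}\sqrt\tau\ge z_1-Cd^{-1/5}\sqrt{\log d}.
\]

\noindent\emph{Step 4: the operator norm.} Let $S=\sum_{k=1}^K\frac1{k+2}$, which lies in $[2,\log d]$. Since $m_K\ge0$ and $W_K\ge1-2/K$, identity \eqref{m0} yields
\[
m_0\ge1+Sz_1-Cd^{-1/6}.
\]
On the other hand $z_1=N_{bb}-\lambda_1$. So \eqref{NM} and \eqref{rog} give
\[
z_1\ge-C\tau,\qquad m_0\le N_{bb}\le1+z_1+C\tau .
\]
As $S\ge2$, these inequalities force $z_1\le Cd^{-1/6}$, and then $|m_0-1|\le Cd^{-1/6}$. Recall that $m_0=d\,M_{bb}$ and that $b$ is arbitrary. Together with \eqref{S1}, this gives
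\[
|d\,M-I|^2\le\max_i|A_i-1|\,\sum_i|A_i-1|\le Cd^{-1/6}\log d .
\]
Theorem \ref{iso} is proved.\qed

\section{Proof of the error bounds}\label{s4}
Theorem \ref{main} is trivial for bounded $n$. We may therefore assume that $n$ is large, and hence that $\max h$ is as small as we need.

\subsection{Every dimension}
\begin{Proposition}[Growth of the local error]\label{dbl}
For $z\in\Omega$ and $0<r\le R\le\operatorname{diam}\Omega$, one has $\sigma(z,R)\le C(R/r)^{d+1}\sigma(z,r)$.
\end{Proposition}

\begin{proof}
Put the origin at $z$, and set
\[
t=\big(2D(0,x)+r^2\big)^{1/2}\asymp|x|+r,\qquad\omega=t^{-d-1}e^{-\Lambda t},\qquad\varpi=(d+1+\Lambda t)\,\omega/t^2 .
\]
Then $\nabla\omega=-\varpi\,Gx$. Given $\eps$, take a large $Q$ as in Theorem \ref{iso}, and $\ell$ as in \eqref{ell}. By Proposition \ref{slow}, $\ell\le\eps t$ on $\Omega$ as soon as $r\ge C_\eps h(z)$. Assume this for now.

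Apply Lemma \ref{stress} to $V=\omega x$. The boundary term is non-negative. Using $\nabla u=G(x)(x-x_i)+O(h^2)$ and Lemma \ref{fat}, we get
\[
\int\varpi\big(u\langle Gx,x\rangle+\langle\nabla u,x\rangle^2\big)\,d\mu\le\int(d+2+Ct+C_\Lambda\eps)\,\omega u\,d\mu ,
\]
where $C$ does not depend on $\Lambda$. Take a partition of unity at scale $\ell$ with bounded overlap. On each piece, freeze $\rho$, $\varpi$, $G$ and $x$, and apply Theorem \ref{iso}. This gives
\[
\int\varpi\langle\nabla u,x\rangle^2d\mu\ge2m_*\int\varpi\,u\langle Gx,x\rangle\,d\mu-C_\Lambda\eps\int\omega u\,d\mu .
\]
Therefore
\[
\int\Big[(1+2m_*)(d+1+\Lambda t)\frac{\langle Gx,x\rangle}{t^2}-(d+2)-Ct-C_\Lambda\eps\Big]\,\omega u\,d\mu\le0 .
\]
We know that $(1+2m_*)(d+1)>d+2$. For $|x|\ge Ar$ with $A\ge1$, we have $\langle Gx,x\rangle/t^2\ge\max(c,\,1-Ct-CA^{-2})$. Choose $A$ and $\Lambda$ large, and then $\eps$ small. The bracket is then at least $c$ for $|x|\ge Ar$, and at least $-C$ elsewhere. Hence
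\[
R^{-d-1}\sigma(z,R)\le C\int\omega u\,d\mu\le Cr^{-d-1}\sigma(z,Ar).
\]
Renaming $Ar$, this is the claim for $r\ge Ch(z)$. For smaller radii, $\sigma(z,r)\asymp r^dh(z)^2$, and the claim follows as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $z$ in the smallest cell, $r=h(z)$ and $R=\operatorname{diam}\Omega$. Then $\cE\le Ch(z)^{-d-1}h(z)^{d+2}\le Cn^{-1/d}$.
\end{proof}

\subsection{The optimal rate}
\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
Choose $d_0$ so that $\kappa_d<1$ for $d\ge d_0$. Let $z$ be an interior point of $\Omega$ or, in case (b), any point of $\Omega$. By compactness and Lemma \ref{fat}, it is enough to show that $\int h^{-d}\le C\cE^{-d/2}$ on a neighborhood of $z$ that does not depend on the configuration. The problem is affinely invariant, so we assume $z=0$ and $G(0)=I$. We work in $\cB_{8r_0}$, with $r_0$ small.

\emph{Step 1: the boundary.} If $z\in\partial\Omega$, flatten the boundary by a $C^3$ diffeomorphism whose differential at $0$ is $I$. Transporting tangent vector fields changes $T$ by $O(r_0h^2)$ and adds terms of lower order to Lemma \ref{stress}. Let $\mathsf R$ be the reflection in the flat boundary. Extend $h$ evenly, and extend $T$ by $T(\mathsf Rx)=\mathsf RT(x)\mathsf R$. For any field $V$, the field $V+\mathsf RV\circ\mathsf R$ is tangent to the boundary, so its boundary term in Lemma \ref{stress} vanishes. For a box, use instead the group generated by the reflections in the faces through $z$.

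In all cases, for $V\in C_c^2(\cB_{8r_0})$,
\begin{equation}\label{weak}
\Big|\int T:DV\Big|\le C\int h(x)^2\sup_{\cB(x,Ch(x))}\big(|V|+h(x)|DV|+h(x)|D^2V|\big)\,dx .
\end{equation}
Propositions \ref{slow} and \ref{dbl} remain true for the extended function $h$. In particular, $h^2dx$ is a doubling measure.

\emph{Step 2: averaging.} Given $\eps$, take $Q\ge1/\eps$ as in Theorem \ref{iso}, and construct $\ell$ as in \eqref{ell} from the extended $h$. Let $\theta$ be a standard mollifier and put
\[
k(x,x')=\ell(x)^{-d}\,\theta\Big(\frac{x'-x}{\ell(x)}\Big),\qquad S(x')=\int T(x)k(x,x')\,dx,\qquad P=\frac{\tr S}d .
\]
By doubling, $P(x')$ is comparable to the mean of $h^2$ over $\cB(x',C\ell(x'))$, with constants \emph{independent} of $\eps$, $Q$ and $r_0$. By Proposition \ref{slow}, it is also comparable to $h(x')^2$, with constants that depend on $Q$.

On $\Omega$ we have $T=\rho(0)\big(\frac12|\nabla u|^2I+\nabla u\otimes\nabla u\big)+O(r_0h^2)$. Apply Theorem \ref{iso} to each reflected piece. It shows that $S$ is within $C(\eps+r_0)P$ of a matrix $\frac12(\tr M)I+M$ with $M\in\cM$. Hence
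\begin{equation}\label{cordes}
|S-PI|\le\Big(\frac{2\kappa_d}{d+2}+C(\eps+r_0)\Big)P .
\end{equation}

For $V\in C_c^\infty(\cB_{4r_0})$, let $\bar V(x)=\int k(x,x')V(x')\,dx'$. Then
\[
D\bar V(x)=\int k(x,x')\,DV(x')\Big(I+\frac{x'-x}{\ell(x)}\otimes\nabla\ell(x)\Big)dx' .
\]
Differentiating the kernel once more and using \eqref{ell}, we see that $h|D^2\bar V|$ is at most $C/Q$ times the mean of $|DV|$ over $\cB(x,\ell(x))$. Apply \eqref{weak} to $\bar V$. By Fubini's theorem,
\[
\Big|\int S:DV\Big|\le C\int P\,\big(|V|+\eps|DV|\big).
\]

\emph{Step 3: an exact equation.} Take $V=\nabla\phi$. By the Hahn--Banach theorem, there are measurable fields $S'$ and $\beta$, with $|S'-S|\le C\eps P$ and $|\beta|\le CP$, such that
\[
\int S':\nabla^2\phi+\langle\beta,\nabla\phi\rangle=0\qquad\text{for all }\phi\in C_c^\infty(\cB_{4r_0}).
\]
Replace $S'$ by its symmetric part. Since $P$ is continuous and positive, we may also mollify $S'$ and $\beta$ at a very small fixed scale. This keeps the equation near $\cB_{3r_0}$, and it keeps the bounds on $S'-PI$ and $\beta$ up to $\eps P$.

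Now fix $\eps$ and $r_0$ so small that \eqref{cordes} gives $|S'/P-I|\le\frac2{d+2}$. This is possible because $\kappa_d<1$. Rescale by $r_0$, and apply Proposition \ref{ell-est} with $s=\frac d{d+2}$, the matrix $S'/P$ and the drift $r_0\beta/P$. We obtain
\[
\int_{\cB_{r_0}}h^{-d}\le C\int_{\cB_{r_0}}P^{-d/2}\le C\Big(\int_{\cB_{r_0/2}}h^2\Big)^{-d/2}\le C\,\cE^{-d/2},
\]
where the last step is Proposition \ref{dbl}.
\end{proof}

\section{Application to options pricing}\label{s5}
Consider a basket call with positive weights $\alpha_i$, strike $K>0$ and maturity $t>0$. Assume a Black--Scholes model with interest rate $r$ and an invertible covariance matrix. The price, as a function of the spot vector $s$, is
\[
f(s)=e^{-rt}\,\E\big(\langle s,Y\rangle-K\big)_+,\qquad Y_i=\alpha_iS_t^i/S_0^i .
\]

\begin{Proposition}
On every convex body $\Omega\subset(0,\infty)^d$, this price satisfies the assumptions of Section \ref{s1}. For every stable network $g$ of $n$ tangent planes, the errors on the price and on the Delta satisfy
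\[
\|f-g\|_{L^1(\mu)}+\|\nabla f-\nabla g\|_{L^2(\mu)}^2\le Cn^{-1/d}.
\]
The bound improves to $Cn^{-2/d}$ if $\partial\Omega$ is $C^3$ and either $d=2$ or $d\ge d_0$.
\end{Proposition}

\begin{proof}
In logarithmic coordinates $f$ is a Gaussian convolution, so it is smooth. The vector $Y$ has a positive density $p_Y$ on the open orthant, and
\[
\nabla^2f(s)=\frac{e^{-rt}}{|s|}\int_{\{\langle s,y\rangle=K\}}y\otimes y\ p_Y(y).
\]
This matrix is positive definite, because the simplex of integration spans $\R^d$. Finally $|\nabla u|^2\le Cu$ on each cell, and Theorem \ref{main} applies.
\end{proof}

\appendix
\section{An elliptic estimate}
Some negative power of a positive adjoint solution is always integrable; see \cite{FS} and the Hessian estimate of \cite{Lin}. We need an explicit exponent that does not deteriorate with the dimension. The idea of integrating the area formula over all openings of the touching paraboloids comes from Nascimento and Teixeira \cite{NT}. It is related to the quasiconvex functions of \v{S}ver\'ak \cite{Sve}.

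\begin{Proposition}\label{ell-est}
Let $\frac12\le s<1$. Let $\cL=a:\nabla^2+\langle\beta,\nabla\rangle$ have smooth coefficients near the closed ball $\cB_3$, with $a$ symmetric, $|a-I|\le1-s$ and $|\beta|\le\beta_0$. Let $P>0$ be a smooth solution of $\cL^*P=0$ there. Then, with $\varrho=s/(1-s)$,
\[
\int_{\cB_1}P^{-\varrho}\le C(d,s,\beta_0)\Big(\int_{\cB_{1/2}}P\Big)^{-\varrho}.
\]
\end{Proposition}

\begin{proof}
Let $F\ge0$ be smooth, non-zero and supported in $\cB_1$. We show that
\begin{equation}\label{dual}
\|F\|_{L^s}\int_{\cB_{1/2}}P\le C\int PF .
\end{equation}
Letting $F$ increase to $P^{-1/(1-s)}$ on $\cB_1$ then proves the proposition. Solve $\cL\phi=-F$ in $\cB_3$ with zero boundary values, and scale $F$ so that $\min_{\cB_1}\phi=1$.

\emph{Step 1: lower bound on $\int PF$.} Let $0\le\zeta\le1$ be smooth, supported in $\cB_1$ and equal to $1$ on $\cB_{1/2}$. Solve $\cL\phi_0=-\zeta$ with zero boundary values. Then $\phi_0\le C$. So $w=\phi-\phi_0/C$ is non-negative on $\cB_1$, and hence on $\cB_3$ by the maximum principle. Since $w$ vanishes on the boundary, Green's formula gives
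\[
\int_{\cB_3}P\,\cL w=\int_{\partial\cB_3}P\langle a\nabla w,\nu\rangle\le0 .
\]
Thus $\int PF\ge c\int_{\cB_{1/2}}P$. To prove \eqref{dual}, it remains to show that $\int F^s\le C$.

\emph{Step 2: localization.} We use two inequalities of Krylov and Safonov \cite[Sections 9.7--9.8]{GT}. On interior sets, the infimum of a non-negative supersolution bounds its $L^{p_0}$ norm for some $p_0>0$, and the infimum of a non-negative solution bounds its supremum. The constants depend only on the dimension, the ellipticity, the drift bound and the sets. It follows that every small ball of radius $\eps$ centered in $\cB_{5/2}$ contains a point where $\phi\le C_\eps$. It also follows that $\phi\le C_0$ for $\frac32\le|x|\le\frac52$.

Choose a smooth $\zeta_1\ge0$ that vanishes on $\cB_{7/4}$ and equals $C_0+2$ outside $\cB_{9/4}$. Choose a smooth, concave, non-decreasing $H$ that is the identity on $[0,C_0]$ and is constant on $[C_0+2,\infty)$. Let $\psi=\phi$ on $\cB_{3/2}$ and $\psi=H(\phi+\zeta_1)$ outside. Then $\psi$ is constant outside $\cB_{9/4}$, so it extends to a smooth $6\mathbb Z^d$-periodic function. It satisfies $\psi\ge0$ and $\cL\psi\le C$, with the convention $\cL=\Delta$ outside the translates of $\cB_3$.

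\emph{Step 3: contact points.} For $t>0$, let $\Gamma_t$ be the set of points $x$ that minimize $\psi+\frac t2|\cdot-y|^2$ for some $y\in\R^d$. These sets increase with $t$. The map $x\mapsto y=x+\nabla\psi(x)/t$ sends $\Gamma_t$ onto the torus $\mathbb T=\R^d/6\mathbb Z^d$. So, by the area formula on $\mathbb T$,
\begin{equation}\label{area}
\int_{\Gamma_t}\det\big(I+\nabla^2\psi/t\big)\ge|\mathbb T| .
\end{equation}
At a contact point, $t|x-y|^2\le2C_\eps+t\eps^2$. Hence $|\nabla\psi|\le2\eps t$ on $\Gamma_t$ for all $t\ge t_0$, where $t_0=t_0(\eps)\ge1/\eps$.

Let $\Theta(x)=\min\{t\ge t_0:x\in\Gamma_t\}$, which is bounded because $\psi$ is smooth. Put $Y=\nabla^2\psi/\Theta$. Then $Y\succeq-I$ and $a:Y\le C\eps$. Therefore
\[
|Y|\le C,\qquad\tr Y\le(1-s)|Y|+C\eps .
\]
Subtract $|\mathbb T|$ from both sides of \eqref{area}, multiply by $t^{s-1}$ and integrate over $t\ge t_0$. The substitution $t=\Theta/r$ gives
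\begin{equation}\label{mellin}
\int_{\mathbb T}\Theta^s\Big[\frac1s-\int_0^1\big(\det(I+rY)-1\big)\,r^{-1-s}dr\Big]\le\frac{t_0^s}s\,|\mathbb T| .
\end{equation}

\emph{Step 4: the bracket is positive.} Let $\vartheta(r)=r-\log(1+r)$. For $z\ge-1$ we have $1+z\le e^{z-\vartheta(|z|)}$. The function $\vartheta(\sqrt{\cdot})$ is concave and vanishes at $0$, so it is subadditive. Applying this to the eigenvalues of $rY$, and writing $R=|Y|$, we get
\[
\det(I+rY)\le e^{r\tr Y-\vartheta(rR)}\le(1+rR)e^{-srR}+C\eps r .
\]
The derivative of $r\mapsto(1-e^{-srR})r^{-s}/s$ is $\big((1+rR)e^{-srR}-1\big)r^{-1-s}$. So the bracket in \eqref{mellin} is at least $e^{-sR}/s-C\eps$, which is at least $c>0$ once $\eps$ is fixed small. Hence $\int\Theta^s\le C$. Finally, $F=-\cL\psi\le C\Theta$ on $\cB_1$, and so $\int F^s\le C$.
\end{proof}

\end{document}
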